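\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\var}{Var}
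\allowdisplaybreaks

\title{The Third-Order Term of the Arbitrarily-Varying Channel at a Regular Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest size of a deterministic code for a discrete memoryless arbitrarily-varying channel (AVC) with input and state cost constraints is determined to within a constant factor, for every average error probability $\eps\in(0,1)$, under regularity conditions. These require positive capacity and a saddle point of the mutual information at which both best responses are unique, unused letters are strictly suboptimal to first order, every output occurs, and the adversary cannot afford to symmetrize the input distribution. The logarithm of the code size is then $nC+\sqrt{nV}\,\Phi^{-1}(\eps)+\kappa\log n+O(1)$, where $\kappa$ is given by the ranks of three covariance matrices. Earlier bounds confined this coefficient only to an interval that grows with the alphabets. Its possible values are exactly $-\frac12$, $0$, $\frac12$ and $1$. Under the same conditions, shared randomness increases the code size by at most a constant factor.
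\end{abstract}

\section{Introduction}

A jammer who knows the code in use can tailor its interference to that code. The arbitrarily-varying channel (AVC) models this by letting an adversary choose any state sequence within a cost budget. Csisz\'ar and Narayan found its capacity with and without shared randomness \cite{CN88a,CN88}. Kosut and Kliewer carried the fixed-error analysis of \cite{Strassen,PPV} over to the AVC, first with shared randomness \cite{KK17} and then for deterministic codes under cost constraints \cite{KK18}. The bounds of \cite{KK18} often agree in the $\sqrt n$ term, but they locate the next term only within $\pm(|\calX|+|\calS|-\frac32)\log n$, where $\calX$ and $\calS$ are the input and state alphabets.

In this paper we find that term exactly, for AVCs of positive capacity with a regular saddle point (Section~\ref{sec:third}) whose input distribution cannot be symmetrized within the budget. Its coefficient is $-\frac12$, $0$, $\frac12$ or $1$, and each value occurs. Without an adversary, the coefficient for a discrete memoryless channel of positive dispersion is at most $\frac12$ \cite{TT}. It equals $\frac12$ for nonsingular channels \cite{Pthesis} and $0$ for symmetric singular ones \cite{AW}; input costs and constant-composition codes are treated in \cite{KV,Moulin,SMG15}. The value $1$ arises here because the adversary's budget is a hard constraint, which the decoder can sometimes check against each candidate codeword. Our hypotheses are stronger than those of \cite[Cor.~5]{KK18}, which asks for uniqueness on one side only, and we do not settle the case in which the deterministic and random code capacities differ. On the other hand, we cover all $\eps\in(0,1)$ rather than $\eps<\frac12$.

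The achievability proof starts from the finite blocklength bound of \cite{KK18}. It replaces the threshold test used there by one that ranks codewords and also applies the consistency check of \cite{CN88}. Codewords come from a cost-constrained ensemble as in \cite{Gallager,SMG14}, and decoding metrics are merged through their pairwise error probabilities as in \cite{EF}. Multidimensional anti-concentration was used for third-order terms in \cite{SMG15}, the closest work on channels without state. The converse uses the net of output distributions of \cite{TT}, the mixture over types of \cite{Hayashi}, and the idea behind the singular-channel bound of \cite{AW}.

\section{Preliminaries}

\subsection{Notation}

Alphabets are finite, logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $\Phi$ is the standard Gaussian CDF. Sequences of length $n$ are in boldface, and $T_{\bx}$ is the type of $\bx$. Real or vector functions of letters extend to sequences by summation, as in $f(\bx,\by)=\sum_j f(x_j,y_j)$. Memoryless extensions of distributions and channels are written $P^n$ and $W^n$. We use the standard \emph{type bound}: an i.i.d.\ sequence has joint type $\nu$ with a fixed sequence with probability at most $e^{-nI_\nu}$, where $I_\nu$ is the mutual information of $\nu$.

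For a random vector $F$ and a random variable $T$, let
\[
r(F|T)=\operatorname{rank}\,\bbE[\operatorname{Cov}(F|T)],\qquad r(F)=\operatorname{rank}\operatorname{Cov}(F).
\]
Thus $r(F|T)$ is the dimension of the span of the components of $F$ modulo functions of $T$, where almost surely equal variables are identified.

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the channel, the costs, the saddle point and $\eps$. Asymptotic statements are for all sufficiently large $n$.

\subsection{Problem Description}

A single-shot AVC is a channel $W(y|x,s)$ from $\calX\times\calS$ to $\calY$. An $(M,\eps)$ code consists of codewords $x_1,\dots,x_M$ and disjoint decoding sets $D_1,\dots,D_M$ such that
\[
\frac1M\sum_{m=1}^M W(D_m^c|x_m,s)\le\eps\quad\text{for all }s\in\calS.
\]
In a \emph{random} code the codewords and decoding sets are random, and the left side is replaced by its expectation.

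The $n$-length AVC has channel $W^n$, inputs restricted by $g(\bx)\le n\Gamma$, and states restricted by $\ell(\bs)\le n\Lambda$. Here $g$ and $\ell$ are real cost functions, $\Gamma\ge\min g$ and $\Lambda>\min\ell$. Large budgets give the unconstrained AVC. Let $M^\star(n,\eps)$ and $M_r^\star(n,\eps)$ be the largest sizes of deterministic and random codes, so that $M^\star\le M_r^\star$.

\section{Finite Blocklength Bounds}

Fix a distribution $P_X$ on the inputs of a single-shot AVC, and let $(X,\bar X,Y_s)\sim P_X(x)P_X(\bar x)W(y|x,s)$. Call $\rho:\calX\times\calY\to[0,\infty]$ a \emph{score} if
\begin{equation}\label{eq:score}
\bbP(\rho(\bar X,y)\le u)\le u\quad\text{for all }y\text{ and all }u\ge0.
\end{equation}
Call $\calE\subseteq\calX\times\calX\times\calY$ \emph{asymmetric} if $(x,\bar x,y)\in\calE$ implies $(\bar x,x,y)\notin\calE$.

\begin{theorem}\label{thm:oneshot}
Let $\rho$ be a score, $\calE$ an asymmetric set, $\calT\subseteq\calX\times\calY$, and $0<\theta\le\frac13$. Put $\rho_s=\rho(X,Y_s)$ and
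\[
\zeta_1=\max_{s,\ \bar x:P_X(\bar x)>0}\bbP((X,\bar x,Y_s)\notin\calE),\qquad
\zeta_2=\max_{(x,y)\in\calT}\bbP((\bar X,x,y)\in\calE).
\]
For every $M$ there is a deterministic code of size $M$ with error probability at most
\begin{multline}\label{eq:oneshot}
\max_s\,\min\Big\{\bbP(M\rho_s>\theta)+3\theta,\ \
\bbE\min\{1,M\rho_s/\theta\}+\bbP((X,Y_s)\notin\calT)\Big\}\\
+3M\zeta_2+3\zeta_1\log(3|\calS|)+\sqrt{2\log(3|\calS|)/M}.
\end{multline}
\end{theorem}

A small score means that $x$ fits $y$ better than most inputs do. Membership of $(x,\bar x,y)$ in $\calE$ will mean that $y$ can be explained by $x$ having been sent while the adversary imitated $\bar x$.

\begin{remark}
The pairwise error probability of any decoding metric is a score. For it, $\bbE\min\{1,M\rho_s/\theta\}$ is the random coding union bound of \cite{PPV} with $M/\theta$ in place of $M-1$. We will use this expression for nearly optimal states, and the other expression in the minimum for the rest.
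\end{remark}

The proof uses the following result, in which we have rounded the constant $2\log_2e$ up to $3$.

\begin{lemma}[{\cite[Thm.~1]{KK18}}]\label{lem:KK}
Let $Z(x,\bar x,y)\in\{0,1\}$ satisfy $Z(x,\bar x,y)Z(\bar x,x,y)=0$ for all arguments, and let $\calA\subseteq\calX\times\calY$. Let $F_s$ be the event that $Z(X,\bar X,Y_s)=0$ and $(X,Y_s)\in\calA$. There is a deterministic code of size $M$ with error probability at most
\[
\max_s\Big[\bbP((X,Y_s)\notin\calA)+3M\bbP(F_s)+3\log(3|\calS|)\max_{\bar x:P_X(\bar x)>0}\bbP(F_s|\bar X=\bar x)\Big]+\sqrt{\frac{2\log(3|\calS|)}M}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:oneshot}]
Let $\calA=\{(x,y):M\rho(x,y)\le\theta\}$. Set $Z(x,\bar x,y)=1$ exactly when $(x,y)\in\calA$ and at least one of the following holds:
\begin{itemize}
\item[(i)] $(\bar x,y)\notin\calA$;
\item[(ii)] $(x,\bar x,y)\in\calE$;
\item[(iii)] $\rho(x,y)<\rho(\bar x,y)$ and $(\bar x,x,y)\notin\calE$.
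\end{itemize}
Suppose that $Z=1$ for both orders of $x,\bar x$. Then (i) fails for both. If (ii) holds for one order, then (ii) and (iii) fail for the other. Finally, (iii) cannot hold for both. This contradiction shows that Lemma~\ref{lem:KK} applies.

On $F_s$ all three conditions fail. The failure of (ii) gives $\bbP(F_s|\bar X=\bar x)\le\zeta_1$. The failure of (i) and \eqref{eq:score} give $M\bbP(F_s)\le\theta$, which yields the first expression in the minimum. The failure of (i) and (iii) shows that $F_s$ is contained in the union of
\[
\{\rho(\bar X,Y_s)\le\rho_s\le\theta/M\},\quad
\{(X,Y_s)\notin\calT,\ (\bar X,Y_s)\in\calA\},\quad
\{(X,Y_s)\in\calT,\ (\bar X,X,Y_s)\in\calE\}.
\]
Conditioning on $(X,Y_s)$, we obtain
\[
3M\bbP(F_s)\le3\bbE[M\rho_s\mathbf 1(M\rho_s\le\theta)]+3\theta\,\bbP((X,Y_s)\notin\calT)+3M\zeta_2.
\]
Adding $\bbP(M\rho_s>\theta)$ and using $3\theta\le1$ gives the second expression.
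\end{IEEEproof}

For the converse we use a standard form of the meta-converse of \cite{PPV}.

\begin{lemma}\label{lem:meta}
Let $\bar W(y|x)$ be the average of $W(y|x,s)$ under some distribution on $\calS$. Let $\gamma>0$, and suppose that sets $\calB(x)\subseteq\calY$ satisfy $\bar W(\calB(x)|x)\ge\eps+\gamma$ for all $x$. Then every random $(M,\eps)$ code satisfies
\begin{equation}\label{eq:meta}
\gamma M\le\sum_y\max_x\bar W(y|x)\mathbf 1(y\in\calB(x)).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each realization of the code, $\sum_m\bar W(D_m|x_m)\le M(1-\eps-\gamma)+\sum_m\bar W(D_m\cap\calB(x_m)|x_m)$. The last sum is at most the right side of \eqref{eq:meta}, because the $D_m$ are disjoint. The left side has expectation at least $M(1-\eps)$.
\end{IEEEproof}

\section{Third-Order Bounds}\label{sec:third}

Let $\calP_\Gamma$ and $\calP_\Lambda$ be the sets of input and state distributions that meet the cost constraints in expectation. Write $\bbE_{P',Q'}$ for expectation under $P'(x)Q'(s)W(y|x,s)$, and define
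\[
W_{Q'}(y|x)=\sum_sQ'(s)W(y|x,s),\quad q_{P',Q'}(y)=\sum_xP'(x)W_{Q'}(y|x),\quad
\imath_{P',Q'}(x;y)=\log\frac{W_{Q'}(y|x)}{q_{P',Q'}(y)}.
\]
Let $I(P',Q')=\bbE_{P',Q'}\,\imath_{P',Q'}$. The random code capacity is \cite{CN88a}
\[
C=\max_{P'\in\calP_\Gamma}\min_{Q'\in\calP_\Lambda}I(P',Q').
\]
Fix a saddle point $(P,Q)$, and abbreviate $q=q_{P,Q}$ and $\imath=\imath_{P,Q}$. Throughout this section we assume
\begin{equation}\label{eq:standing}
C>0\quad\text{and}\quad q(y)>0\text{ for all }y\in\calY.
\end{equation}
Let $(X,S,Y)\sim P(x)Q(s)W(y|x,s)$, and let $\calX_0$, $\calS_0$ and $\calG$ be the supports of $X$, $S$ and $(X,Y)$. Define
\[
a(x)=\sum_yW_Q(y|x)\imath(x;y)-C,\qquad b(s)=\sum_{x,y}P(x)W(y|x,s)\imath(x;y)-C.
\]
These are finite; for $b$, see Lemma~\ref{lem:geometry}(a). With $A=a(X)$, $B=b(S)$ and $J=\imath(X;Y)$, let
\[
V=\bbE(J-C-A-B)^2,\qquad t_n=nC+\sqrt{nV}\,\Phi^{-1}(\eps).
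\]
This $V$ is the dispersion of \cite{KK18} evaluated at $(P,Q)$. The third-order coefficient is
\begin{equation}\label{eq:kappa}
\kappa=\tfrac12\big[r(A,B,J|Y)-r(A)-r(B|X,Y)\big].
\end{equation}
We also define
\[
\kappa_-=\tfrac12\big[r(A,J|Y)-r(A)\big],\qquad \kappa_+=\tfrac12\big[1+r(B)-r(B|X,Y)\big].
\]
Since $A$ and $J$ are functions of $(X,Y)$, we have $r(A,J|Y)+r(B|X,Y)\le r(A,B,J|Y)\le r(A)+r(B)+1$. Hence
\begin{equation}\label{eq:range}
-\tfrac12\le\kappa_-\le\kappa\le\kappa_+\le1.
\end{equation}

Following \cite{CN88,KK18}, let $\Lambda_0(P)$ be the least value of $\sum_{x,s}P(x)U(s|x)\ell(s)$ over channels $U$ satisfying
\begin{equation}\label{eq:sym}
\sum_sU(s|\bar x)W(y|x,s)=\sum_sU(s|x)W(y|\bar x,s)\quad\text{for all }x,\bar x\in\calX_0,\ y\in\calY,
\end{equation}
with $\Lambda_0(P)=\infty$ if there is no such $U$. We consider four conditions on the saddle point.
\begin{itemize}
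\item[(X1)] $P$ is the only maximizer of $I(\cdot,Q)$ on $\calP_\Gamma$.
\item[(S1)] $Q$ is the only minimizer of $I(P,\cdot)$ on $\calP_\Lambda$.
\item[(X2)] Every $P'\in\calP_\Gamma$ with $\bbE_{P'}a=0$ is supported on $\calX_0$.
\item[(S2)] Every $Q'\in\calP_\Lambda$ with $\bbE_{Q'}b=0$ is supported on $\calS_0$.
\end{itemize}
The last two express strict complementary slackness for unused letters, and hold trivially if $P$ and $Q$ have full support. The saddle point is \emph{regular} if \eqref{eq:standing} and all four conditions hold.

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:standing} and (X1), and let $\eps\in(0,1)$. If (X2) holds, then
\[
\log M_r^\star(n,\eps)\le t_n+\kappa\log n+O(1).
\]
If $V>0$, the bound with $\kappa_+$ in place of $\kappa$ holds without (X2).
\end{theorem}

\begin{theorem}\label{thm:ach}
Assume \eqref{eq:standing}, (S1) and $\Lambda_0(P)>\Lambda$, and let $\eps\in(0,1)$. If (S2) holds, then
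\[
\log M^\star(n,\eps)\ge t_n+\kappa\log n-O(1).
\]
If $V>0$, the bound with $\kappa_-$ in place of $\kappa$ holds without (S2).
\end{theorem}

Combining the two theorems gives our main result.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:standing}, (X1), (S1) and $\Lambda_0(P)>\Lambda$, and let $\eps\in(0,1)$.
\begin{itemize}
\item[(a)] If (X2) and (S2) hold, then both $\log M^\star(n,\eps)$ and $\log M_r^\star(n,\eps)$ equal
\begin{equation}\label{eq:main}
nC+\sqrt{nV}\,\Phi^{-1}(\eps)+\kappa\log n+O(1).
\end{equation}
\item[(b)] If all entries of $W$ are positive, then \eqref{eq:main} holds without (X2) and (S2), and $\kappa=\frac12$.
\item[(c)] Whenever $V>0$, we have $-\frac12\log n-O(1)\le\log M^\star(n,\eps)-t_n\le\log n+O(1)$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Parts (a) and (c) follow from the theorems and \eqref{eq:range}. In (b), the support of $(X,S,Y)$ is $\calX_0\times\calS_0\times\calY$, so $r(B|X,Y)=r(B)$ and $r(A|Y)=r(A)$. If $J$ were a function of $X$ plus a function of $Y$, the rows $W_Q(\cdot|x)$, $x\in\calX_0$, would be proportional and hence equal, contradicting $C>0$. Therefore $r(A,J|Y)=r(A)+1$. Also $V>0$, since $V=0$ would give $\imath(x;y)=C+a(x)+b(s)$ on $\calG$ for any fixed $s\in\calS_0$. Thus both theorems apply, with $\kappa_-=\kappa_+=\frac12$.
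\end{IEEEproof}

\begin{remark}
Formula \eqref{eq:kappa} can be written as $2\kappa=\beta-d+\chi$, where
\begin{equation}\label{eq:split}
\beta=r(B)-r(B|X,Y),\quad d=r(A)+r(B)-r(A,B|Y),\quad \chi=r(A,B,J|Y)-r(A,B|Y).
\end{equation}
By Lemma~\ref{lem:geometry} below, $A$ and $-B$ are the centered costs times their Lagrange multipliers. So $\beta=1$ when $B$ is nonconstant and the state cost can be read from the input and output. The integer $d$ counts the independent combinations of $A$ and $B$ that can be read from the output alone. Finally, $\chi=0$ when $J$ is a function of the output plus a combination of $A$ and $B$, which extends the notion of a singular channel.
\end{remark}

The following examples show that all four values occur with $V>0$. In particular, neither coefficient in Corollary~\ref{cor:main}(c) can be improved. In each example $\calS=\{0,1\}$ and $\ell(s)=s$, the optimal $Q$ is Bernoulli$(\Lambda)$, and $P$, $Q$, $q$ have full support. We write $t=Q'(1)$, and $H$ denotes entropy. For the first two channels, the bounds of \cite{KK18} give the coefficients $\pm\frac52$.

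\begin{example}[Binary symmetric AVC]
Let $Y=X\oplus S$, $g(x)=x$ and $0<\Lambda<p:=\min\{\Gamma,\frac12\}$. The unique best responses are $P(1)=p$ and $Q(1)=\Lambda$, and $\Lambda_0(P)=p$. Here $B$ is a nonconstant function of $(X,Y)$, and $J=\log Q(S)-\log q(Y)$. If $\Gamma<\frac12$, then $r(A)=1$ and $r(A,B,J|Y)=r(X,S|Y)=2$. If $\Gamma\ge\frac12$, these ranks are $0$ and $1$, and $V=0$. In both cases $\kappa=\frac12$.
\end{example}

\begin{example}[Binary adding AVC]
Let $Y=X+S$, $g(x)=x$ and $0<\Lambda<\min\{\Gamma,\frac12\}$. For $t=\Lambda$, the mutual information is strictly concave in $P'(1)$. Its slope at $\frac12$ is $(1-\Lambda)\log(1-\Lambda)-\Lambda\log\Lambda>0$, so its maximizer $p_\Lambda$ exceeds $\frac12$. Let $P(1)=p=\min\{\Gamma,p_\Lambda\}$; then $\Lambda_0(P)=p>\Lambda$. The slope of $I(P,\cdot)$ at $t=\Lambda$ is $(1-p)\log(1-\alpha)-p\log\alpha$, where $\alpha=\bbP(X=1|Y=1)$. It is negative because $\alpha>\max\{\frac12,p\}$. Thus $(P,Q)$ is a regular saddle point, and $B$ is a nonconstant function of $(X,Y)$. We have
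\[
V=p(1-p)\Lambda(1-\Lambda)\log^2\frac{q(1)^2}{q(0)q(2)}>0
\]
and $r(A,B,J|Y)=1$, while $r(A)=1$ exactly when $\Gamma<p_\Lambda$. So $\kappa=0$ for $\Gamma<p_\Lambda$, and $\kappa=\frac12$ for $\Gamma\ge p_\Lambda$.
\end{example}

\begin{example}[A jammed bit and a noisy bit]
Let $\calX=\{0,1\}^2$ be unconstrained and $Y=(X_1\oplus S,X_2\oplus N)$, where $N$ is independent Bernoulli$(\xi)$ and $\Lambda,\xi\in(0,\frac12)$. The matrix $W_Q$ is symmetric and invertible, so the uniform $P$ is the unique best response. Also $I(P,Q')=2\log2-H(t)-H(\xi)$, which gives (S1). The second bit makes \eqref{eq:sym} impossible. Now $A=0$, $r(B|X,Y)=0$ and $r(A,B,J|Y)=r(S,N)=2$. Hence $\kappa=1$, with $V=\xi(1-\xi)\log^2\frac{1-\xi}{\xi}$.
\end{example}

\begin{example}[A costly bit and an erasable bit]
Let $\calX=\{0,1\}^2$, $g(x)=x_1$, $0<\Gamma<\frac12$ and $\Lambda,\xi\in(0,1)$. The first bit is received perfectly, so $\Lambda_0(P)=\infty$. The second is erased if $S=1$, and with probability $\xi$ if $S=0$. The mutual information is $H(X_1)+(1-t)(1-\xi)H(X_2|X_1)$, so the saddle point is regular. Both $A$ and $J$ are functions of $Y$, and $r(A)=r(B|Y)=r(B|X,Y)=1$. Hence $\kappa=-\frac12$, with $V=(1-\Lambda)\xi(1-\xi)\log^22$.
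\end{example}

The proofs of Thms.~\ref{thm:converse} and \ref{thm:ach} require five lemmas. The first bounds a player's deviation from the saddle point by the mutual information it costs.

\begin{lemma}\label{lem:geometry}
\begin{itemize}
\item[(a)] If $x\in\calX_0$ and $W(y|x,s)>0$ for some $s\in\calS$, then $(x,y)\in\calG$.
\item[(b)] Let $P'\in\calP_\Gamma$ and $\Delta=C-I(P',Q)$. Then $0\le-\bbE_{P'}a\le\Delta$. Under (X1), $\|P'-P\|^2\le K\Delta$. Under (X2), $P'(\calX_0^c)\le K\Delta$.
\item[(c)] Let $Q'\in\calP_\Lambda$ and $\Delta=I(P,Q')-C$. Then $0\le\bbE_{Q'}b\le\Delta$. Under (S1), $\|Q'-Q\|^2\le K\Delta$. Under (S2), $Q'(\calS_0^c)\le K\Delta$.
\item[(d)] There are $\mu,\lambda\ge0$ with $a=\mu(g-\Gamma)$ on $\calX_0$ and $b=-\lambda(\ell-\Lambda)$ on $\calS_0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Since $\Lambda>\min\ell$, some $Q^\circ\in\calP_\Lambda$ has full support. Replace $Q$ by $(1-u)Q+uQ^\circ$ for small $u>0$. By \eqref{eq:standing}, $H(Y)$ changes by $O(u)$. If (a) failed, $H(Y|X)$ would grow by at least $cu\log(1/u)$, contradicting the optimality of $Q$.

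For $\hat P$ near $P$ and $\hat Q$ near $Q$, let $R_{\hat Q}(x|y)=P(x)\exp\imath_{P,\hat Q}(x;y)$ be the reverse channel. Direct calculation gives
\begin{align}
\bbE_{P',Q}\,\imath_{\hat P,Q}&=I(P',Q)+D(q_{P',Q}\|q_{\hat P,Q}),\label{eq:idX}\\
\bbE_{P,Q'}\,\imath_{P,\hat Q}&=I(P,Q')-D(P\times W_{Q'}\|q_{P,Q'}\times R_{\hat Q}).\label{eq:idS}
\end{align}
Suppose that $P'$ and $Q'$ are also near $P$ and $Q$. Then the distributions in the two divergences are Lipschitz in the parameters, and are bounded away from zero on their supports $\calY$ and $\calG$. Bounding relative entropy by the chi-squared divergence, we see that the two divergences are at most
\begin{equation}\label{eq:quad}
K\|P'-\hat P\|^2\quad\text{and}\quad K\|Q'-\hat Q\|^2.
\end{equation}

With $\hat P=P$, \eqref{eq:idX} reads $\Delta=-\bbE_{P'}a+D(q_{P',Q}\|q)$. Apply this to $P+u(P'-P)$ and let $u\downarrow0$. Since $\bbE_Pa=0$ and $P$ is optimal, \eqref{eq:quad} gives $\bbE_{P'}a\le0$. Both terms of $\Delta$ therefore lie in $[0,\Delta]$.

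Hoffman's theorem \cite{Hoffman} states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the total violation. Under (X1), the system $P'\in\calP_\Gamma$, $\bbE_{P'}a=0$, $q_{P',Q}=q$ has the single solution $P$. So, by Pinsker's inequality and the boundedness of $\Delta$,
\[
\|P'-P\|\le K\big(|\bbE_{P'}a|+\|q_{P',Q}-q\|\big)\le K\sqrt\Delta.
\]
Under (X2), all solutions of $P'\in\calP_\Gamma$, $\bbE_{P'}a=0$ are supported on $\calX_0$, so $P'(\calX_0^c)\le K|\bbE_{P'}a|$. This proves (b). Part (c) follows in the same way from \eqref{eq:idS} with $\hat Q=Q$, because the equation $P\times W_{Q'}=q_{P,Q'}\times R_Q$ is linear in $Q'$.

Finally, $P$ maximizes $\bbE_{P'}a$ on $\calP_\Gamma$ and $Q$ minimizes $\bbE_{Q'}b$ on $\calP_\Lambda$, both with value $0$. Part (d) is complementary slackness for these linear programs.
\end{IEEEproof}

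The next lemma is an inequality of Kolmogorov--Rogozin type. It is the source of the ranks in \eqref{eq:kappa}.

\begin{lemma}\label{lem:anti}
Let a random variable $T$ and a random vector $F$ be defined on a finite probability space whose points have positive probability. Let $r=r(F|T)$ and $c_0>0$. Let $F_1,\dots,F_n$ be independent vectors. Suppose that to each value $\tau$ of $T$ there corresponds a set of at least $c_0n$ indices, these sets being disjoint, on which $F_j$ has the law of $F$ given $T=\tau$. Then $\sum_jF_j$ lies in any given unit cube with probability at most $Kn^{-r/2}$. The same $r$ and $K$ serve for all sufficiently small perturbations of the probabilities and of the values of $F$.
\end{lemma}
\begin{IEEEproof}
Assume $r\ge1$. The differences $F(\omega)-F(\omega')$ with $T(\omega)=T(\omega')$ span a space of dimension $r$. Choose a basis $v_l=F(\omega_l)-F(\omega_l')$, $1\le l\le r$. For each $l$, reserve a separate set of $\lfloor c_0n/r\rfloor$ indices corresponding to $T(\omega_l)$. At such an index, generate $F_j$ as a mixture which, with a fixed probability $p>0$, tosses a fair coin to choose between $F(\omega_l)$ and $F(\omega_l')$.

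Except with probability $e^{-cn}$, at least $cn$ coins are tossed for each $l$. Condition on everything but their outcomes. The sum is then a constant plus $\sum_lN_lv_l$, where the $N_l$ are independent binomials with atoms at most $K/\sqrt n$. By linear independence, at most $K$ values of $(N_1,\dots,N_r)$ put the sum in the cube. The constants depend only on $c_0$, $p$, the dimensions, and a lower bound on the least singular value of $(v_1,\dots,v_r)$. They can therefore be kept fixed under small perturbations.
\end{IEEEproof}

Both players will use i.i.d.\ sequences conditioned on the following permutation-invariant sets:
\begin{align*}
\calK_X&=\{\bx\in\calX_0^n:\ g(\bx)\le n\Gamma,\ |a(\bx)|\le L,\ \|T_{\bx}-P\|\le L/\sqrt n\},\\
\calK_S&=\{\bs\in\calS_0^n:\ \ell(\bs)\le n\Lambda,\ |b(\bs)|\le L,\ \|T_{\bs}-Q\|\le L/\sqrt n\}.
\end{align*}

\begin{lemma}\label{lem:shell}
For a sufficiently large constant $L$, we have $P^n(\calK_X)\ge cn^{-r(A)/2}$ and $Q^n(\calK_S)\ge cn^{-r(B)/2}$.
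\end{lemma}
\begin{IEEEproof}
The two claims have the same proof, so let $\bX\sim P^n$. Suppose first that $r(A)=0$. Then $a(\bX)=0$. The cost condition has probability at least $\frac13$ by the central limit theorem, and the type condition fails with probability at most $K/L^2$ by Chebyshev's inequality.

Now let $r(A)=1$. Then $\mu>0$ in Lemma~\ref{lem:geometry}(d), so the first two conditions hold if $a(\bX)\in[-L_0,0]$ and $L_0\le L$. By the Berry--Esseen theorem, we can fix $L_0$ so that this event has probability at least $2/\sqrt n$. If the type condition fails, then in one half of the block the vector of letter counts is more than $L\sqrt n/2$ from its mean. This has probability at most $K/L^2$. Given that half, Lemma~\ref{lem:anti} applied to the other half bounds the probability of $a(\bX)\in[-L_0,0]$ by $K/\sqrt n$. Hence $P^n(\calK_X)\ge(2-K/L^2)/\sqrt n$, with $K$ independent of $L$.
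\end{IEEEproof}

We fix such an $L$. The next lemma plays the role of \cite[Lemma~7]{KK18}. Let $f_0(x,y)=\imath(x;y)$ if $W_Q(y|x)>0$, and $f_0(x,y)=0$ otherwise.

\begin{lemma}\label{lem:clt}
Let $\bX$ and $\bS$ have types $P'$ and $Q'$, one being fixed and the other uniform on its type class. Let $\bY$ be the channel output and $\Sigma=f(\bX,\bY)$, where $f:\calX\times\calY\to\mathbb R$. Then $\Sigma$ has mean $m=n\bbE_{P',Q'}f$ and variance $\sigma^2\le Kn\|f\|^2$. Moreover, if $u=\|P'-P\|+\|Q'-Q\|+\|f-f_0\|$ is at most a sufficiently small constant, the following hold.
\begin{itemize}
\item[(a)] If $V>0$, then $c\sqrt n\le\sigma\le K\sqrt n$, $|\sigma-\sqrt{nV}|\le K(1+\sqrt n\,u)$, and
\[
\sup_v|\bbP(\Sigma\le m+\sigma v)-\Phi(v)|\le K/\sqrt n.
\]
\item[(b)] If $V=0$, then $\sigma^2\le K[1+nu^2+nP'(\calX_0^c)+nQ'(\calS_0^c)]$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We use \cite[Thm.~1.1]{CF}, which states the following. Let $(F_{jl})$ be an $n\times n$ array of independent variables whose means have zero row and column sums. Let $\pi$ be an independent uniform permutation. Then $\sum_jF_{j\pi(j)}$ has variance
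\[
\sigma^2=\frac1n\sum_{j,l}\var F_{jl}+\frac1{n-1}\sum_{j,l}(\bbE F_{jl})^2,
\]
and its standardized CDF differs from $\Phi$ by at most $451\sum_{j,l}\bbE|F_{jl}|^3/(n\sigma^3)$.

Under $P'\times Q'\times W$, let $\tilde f=f-\bbE[f|X]-\bbE[f|S]+\bbE f$ and $V'=\bbE\tilde f^2$. Fix sequences of types $P'$ and $Q'$, and take $F_{jl}=\tilde f(x_j,s_l,Y_{jl})$ with independent $Y_{jl}\sim W(\cdot|x_j,s_l)$. Then $\sum_jF_{j\pi(j)}$ has the law of $\Sigma-m$, and $0\le\sigma^2-nV'\le K\|f\|^2$. This gives the general variance bound.

The quantity $V'$ is a polynomial in $(P',Q',f)$ that equals $V$ at $(P,Q,f_0)$. So $|V'-V|\le Ku$, and (a) follows. For (b), note that $\tilde f$ is the residual of the orthogonal projection of $f$ onto sums of a function of $X$ and a function of $S$. Hence $V'\le\bbE_{P',Q'}(f-C-a-b)^2$. If $V=0$, then $f_0-C-a-b$ vanishes on every possible triple with $x\in\calX_0$ and $s\in\calS_0$, and (b) follows.
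\end{IEEEproof}

Taking $f$ to be an indicator and using Chebyshev's inequality, we also obtain, in the setting of Lemma~\ref{lem:clt},
\begin{equation}\label{eq:cheb}
\bbP(\|T_{\bX,\bY}-P'\times W_{Q'}\|>v)\le K/(nv^2)\quad\text{for all }v>0.
\end{equation}

The last lemma supplies the sets needed in Thm.~\ref{thm:oneshot}. Let $\calD$ be the compact set of distributions on $\calX_0\times\calX_0\times\calY$ of the form
\[
\nu(x,\bar x,y)=P(x)P(\bar x)\sum_sU(s|\bar x)W(y|x,s),\quad\text{where }\sum_{\bar x,s}P(\bar x)U(s|\bar x)\ell(s)\le\Lambda.
\]
Let $\calE$ consist of the triples in $\calK_X\times\calK_X\times\calY^n$ whose joint type is within $\eta$ of $\calD$. Let $\calT$ consist of the pairs in $\calK_X\times\calY^n$ whose joint type is within $\eta$ of $P\times W_Q$. The asymmetry of $\calE$ and the bound on $\zeta_1$ follow \cite{CN88} and \cite{KK18}. The bound on $\zeta_2$ is the additional fact that lets the decoder rank codewords.

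\begin{lemma}\label{lem:asym}
Assume (S1) and $\Lambda_0(P)>\Lambda$, and let the input distribution be $P^n(\cdot|\calK_X)$. For sufficiently small $\eta>0$, the set $\calE$ is asymmetric, $\zeta_1\le e^{-cn}$, and $\zeta_2\le e^{-n(C+c)}$.
\end{lemma}
\begin{IEEEproof}
Let $\calD'$ be obtained from $\calD$ by exchanging the first two coordinates. If a distribution lay in both sets, through channels $U$ and $U'$, then $\frac12(U+U')$ would satisfy \eqref{eq:sym} at cost at most $\Lambda$. So the sets are disjoint, and $\calE$ is asymmetric once $2\eta$ is less than their distance.

Next, fix $\bar\bx\in\calK_X$ and a feasible $\bs$, and let $U$ be the conditional type of $\bs$ given $\bar\bx$. If $\bX\sim P^n$, the expected joint type of $(\bX,\bar\bx,\bY)$ is $P(x)T_{\bar\bx}(\bar x)\sum_sU(s|\bar x)W(y|x,s)$. Under $P$, the cost of $U$ is at most $\Lambda+K/\sqrt n$. Mixing in a cheapest state with weight $O(1/\sqrt n)$ makes it at most $\Lambda$. So the expected joint type is within $K/\sqrt n$ of $\calD$. Hoeffding's inequality and Lemma~\ref{lem:shell} now give $\zeta_1\le e^{-cn}$.

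Finally, let $(X_1,X_2,Y')$ have a law in $\calD$, with $(X_2,Y')\sim P\times W_Q$. Then $(X_1,Y')\sim P\times W_{Q'}$ for some $Q'\in\calP_\Lambda$, so
\[
I(X_1;X_2,Y')=I(P,Q')+I(X_1;X_2|Y')\ge C.
\]
Suppose that equality holds. Then $Q'=Q$ by (S1), and $X_1,X_2$ are conditionally i.i.d.\ given $Y'$, with law $R_Q(\cdot|Y')$. They are also independent, so
\[
\bbE[R_Q(x|Y')^2]=P(x)^2=(\bbE R_Q(x|Y'))^2\quad\text{for all }x.
\]
Thus $R_Q(x|Y')=P(x)$ almost surely, which contradicts $C>0$. By compactness, for small $\eta$ we have $I(X_1;X_2,Y')\ge C+c$ for every law within $\eta$ of $\calD$ whose $(X_2,Y')$-marginal is within $\eta$ of $P\times W_Q$. The type bound, summed over polynomially many joint types, and Lemma~\ref{lem:shell} give the bound on $\zeta_2$.
\end{IEEEproof}

In both proofs below, $z=\Phi^{-1}(\eps)$ and $c_0=\frac12\min_{\calG}P(x)W_Q(y|x)$. The constant $\delta>0$ is small enough that \eqref{eq:quad} and Lemmas~\ref{lem:anti} and \ref{lem:clt} apply within distance $\delta$ of the saddle point. The large constant $K_1$ is chosen last, and constants named $K$ do not depend on it.

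\begin{IEEEproof}[Proof of Thm.~\ref{thm:converse}]
We apply Lemma~\ref{lem:meta} with the state distribution $Q^n(\cdot|\calK_S)$. Let $\gamma=1/\sqrt n$ if $V>0$, and $\gamma=(1-\eps)/2$ if $V=0$. By Lemma~\ref{lem:shell} and Bayes' rule, whenever $\bar W(\by|\bx)>0$,
\begin{equation}\label{eq:bayes}
\bar W(\by|\bx)\le Kn^{r(B)/2}\,W_Q^n(\by|\bx)\,\bbP(|b(\bS')|\le L),
\end{equation}
where the $S_j'$ are independent with laws proportional to $Q(s)W(y_j|x_j,s)$. We partition the feasible inputs into classes, and bound the maximum in \eqref{eq:meta} by the sum of the maxima over the classes.

\emph{Distant inputs.} Let $P'=T_{\bx}$ satisfy $\|P'-P\|>\delta$. By Lemma~\ref{lem:geometry}(b), $I(P',Q)\le C-2c_1$ for a constant $c_1>0$. Let $\calB(\bx)$ be the set of $\by$ with $\bar W(\by|\bx)>0$ and $\imath_{P',Q}(\bx;\by)\le n(C-c_1)$. The second moment of $\imath_{P',Q}$ under $P'\times W_Q$ is bounded uniformly in $P'$, since $v\log^2v$ is bounded on $[0,1]$. Chebyshev's inequality and \eqref{eq:bayes} therefore give $\bar W(\calB(\bx)|\bx)\ge1-K/\sqrt n\ge\eps+\gamma$. On $\calB(\bx)$ we have $\bar W(\by|\bx)\le K\sqrt n\,e^{n(C-c_1)}q_{P',Q}^n(\by)$. Taking each type as a class, these inputs contribute at most $e^{n(C-c)}$ to \eqref{eq:meta}.

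\emph{The sets $\calB(\bx)$ for nearby inputs.} Let $\calN$ be a maximal $n^{-1/2}$-separated subset of $\{P'\in\calP_\Gamma:\|P'-P\|\le\delta\}$. Assign each remaining $\bx$, of type $P'$, to a class $(\hat P,k)$, where $\hat P\in\calN$ is within $n^{-1/2}$ of $P'$ and $k=\lfloor n(C-I(P',Q))\rfloor$. By Lemma~\ref{lem:geometry}(b),
\begin{equation}\label{eq:nearX}
\|P'-P\|+\|\hat P-P\|\le K\sqrt{(1+k)/n}.
\end{equation}
By comparing volumes, at most $K(1+k)^{|\calX|}$ nonempty classes have a given $k$. Put $\tau_k=t_n-k/2+K_1$. Let $\calB(\bx)$ be the set of $\by$ such that $\bar W(\by|\bx)>0$, $\imath_{\hat P,Q}(\bx;\by)\le\tau_k$, and each pair in $\calG$ occurs at least $c_0n$ times in $(\bx,\by)$.

To verify that $\bar W(\calB(\bx)|\bx)\ge\eps+\gamma$, condition on the type $Q'$ of the state sequence. By \eqref{eq:cheb}, for small $\delta$ the counting condition fails with probability at most $K/n$. Apply Lemma~\ref{lem:clt} with $f=\imath_{\hat P,Q}$ where $W_Q>0$, and $f=0$ on the other pairs, which do not occur. Then $u\le K\sqrt{(1+k)/n}$, and
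\begin{align}
m&=n\bbE_{P',Q}f+n\sum_{s\in\calS_0}(Q'(s)-Q(s))\sum_{x,y}P'(x)W(y|x,s)f(x,y)\nonumber\\
&\le nC-k+K\sqrt{1+k}.\label{eq:meanX}
\end{align}
Indeed, the first term is at most $nC-k+K$ by \eqref{eq:idX} and \eqref{eq:quad}. In the second, the inner sum is $C+b(s)+O(\sqrt{(1+k)/n})$ by \eqref{eq:nearX}, while $n|\bbE_{Q'}b|\le L$ and $\|Q'-Q\|\le L/\sqrt n$.

If $V>0$, then \eqref{eq:meanX} and Lemma~\ref{lem:clt}(a) give
\[
\tau_k-m-\sigma z\ge K_1+k/2-K\sqrt{1+k}\ge K_1-K.
\]
For large $K_1$, it follows that
\[
\bbP(\Sigma\le\tau_k)\ge\Phi\big(z+(K_1-K)/\sigma\big)-K/\sqrt n\ge\eps+2/\sqrt n.
\]
If $V=0$, then (X2) is assumed, so Lemmas~\ref{lem:geometry}(b) and \ref{lem:clt}(b) give $\sigma^2\le K(1+k)$. By \eqref{eq:meanX}, $(\tau_k-m)/\sqrt{1+k}$ tends to infinity with $K_1$, uniformly in $k$. So $\bbP(\Sigma>\tau_k)\le(1-\eps)/4$ for large $K_1$. In both cases $\bar W(\calB(\bx)|\bx)\ge\eps+\gamma$.

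\emph{Summing over classes.} Recall $\beta,d,\chi$ from \eqref{eq:split}. For $\by\in\calB(\bx)$, Lemma~\ref{lem:anti} with $T=(X,Y)$ and $F=B$ bounds the probability in \eqref{eq:bayes} by $Kn^{-r(B|X,Y)/2}$. Writing $\hat q=q_{\hat P,Q}$, we obtain
\[
\bar W(\by|\bx)\le Kn^{\beta/2}\,\hat q^n(\by)\exp\imath_{\hat P,Q}(\bx;\by).
\]
Therefore
\begin{equation}\label{eq:sum}
\gamma M\le e^{n(C-c)}+Kn^{\beta/2}e^{t_n+K_1}\sum_{(\hat P,k)}e^{-k/2}\,G(\hat P,k),
\end{equation}
where
\begin{equation}\label{eq:G}
G(\hat P,k)=\sum_{\by}\hat q^n(\by)\max_{\bx\text{ in class }(\hat P,k)}\mathbf 1(\by\in\calB(\bx))\exp\{\imath_{\hat P,Q}(\bx;\by)-\tau_k\}\le1.
\end{equation}
The sum in \eqref{eq:sum} is bounded by a constant. For $V>0$ this proves the bound with $\kappa_+=(1+\beta)/2$.

\emph{The refinement under (X2).} Since $2\kappa=\beta-d+\chi$, it suffices by \eqref{eq:sum} to show that
\begin{equation}\label{eq:goal}
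G(\hat P,k)\le K(1+k)^3\,\gamma\,n^{(\chi-d)/2}.
\end{equation}
The variables $A$ and $B$ are independent and have mean zero. So their linear combinations that are functions of $Y$ form a space of dimension $d\le2$. Let the components of $\psi(Y)$ be a basis of this space; then $r(\psi(Y))=d$.

Let $\bx$ be in the class and $\by\in\calB(\bx)$. Some $\bs\in\calK_S$ has $W^n(\by|\bx,\bs)>0$. By Lemma~\ref{lem:geometry}(b), all but $K(1+k)$ of the triples $(x_j,s_j,y_j)$ lie in the support of $(X,S,Y)$. Moreover, $|a(\bx)|\le1+k$ and $|b(\bs)|\le L$. Summing the almost sure identities that define $\psi$ over the positions gives
\begin{equation}\label{eq:window}
\|\psi(\by)\|\le K(1+k).
\end{equation}
By Lemma~\ref{lem:anti} with constant $T$, this event has $\hat q^n$-probability at most $K(1+k)^dn^{-d/2}$. That proves \eqref{eq:goal} if $V=0$, where $\gamma$ is constant, and also if $V>0$ and $\chi=1$.

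It remains to treat $V>0$ and $\chi=0$. In this case $J$ equals some $h(Y)$ plus a linear combination of $A$ and $B$. If $h(Y)$ were an affine function of $\psi(Y)$, then $J-C-A-B$ would lie in the span of $1,A,B$. It is orthogonal to that span, so $V$ would be zero. Hence $r(\psi(Y),h(Y))=d+1$. Let $\hat h=h+\log(q/\hat q)$, a small perturbation of $h$. The argument for \eqref{eq:window} gives
\[
|\imath_{\hat P,Q}(\bx;\by)-\hat h(\by)|\le K(1+k).
\]
So the maximum in \eqref{eq:G} vanishes unless \eqref{eq:window} holds and $\hat h(\by)\le\tau_k+K(1+k)$. It is also at most $\min\{1,e^{\hat h(\by)-\tau_k+K(1+k)}\}$. Cover the range of $(\psi(\by),\hat h(\by))$ by unit cubes, each of which has probability at most $Kn^{-(d+1)/2}$ by Lemma~\ref{lem:anti}. In the last coordinate, $O(1+k)$ intervals have weight at most $1$, and the weights of the others decay geometrically. Hence $G(\hat P,k)\le K(1+k)^{d+1}n^{-(d+1)/2}$, which proves \eqref{eq:goal}.
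\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:ach}]
If (S2) holds and $B$ is a function of $(X,Y)$, define $\varphi$ on $\calG$ by $\varphi(X,Y)=B$. Otherwise let $\varphi=0$. Put
\[
\kappa'=\tfrac12\big[r(A,\varphi(X,Y),J|Y)-r(A)\big].
\]
Always $\kappa'\ge\kappa_-$. Under (S2) we have $\kappa'=\kappa$: this is immediate if $r(B|X,Y)=0$, and otherwise $r(A,B,J|Y)=r(A,J|Y)+1$. It therefore suffices, assuming (S2) or $V>0$, to find a code with error probability at most $\eps$ and size
\[
M=\lfloor n^{\kappa'}e^{t_n-K_1}\rfloor.
\]
We apply Thm.~\ref{thm:oneshot} with input alphabet $\calK_X$, input distribution $P^n(\cdot|\calK_X)$, $\theta=\eps/6$, and the sets of Lemma~\ref{lem:asym}. There are at most $|\calS|^n$ states, and $\log M=nC+O(\sqrt n)$ with $C>0$. So the last three terms of \eqref{eq:oneshot} are exponentially small. Take $\delta<\frac14\min\{\eta,c_0\}$.

\emph{The score.} Let $\calN$ be a maximal $n^{-1/2}$-separated subset of $\{Q'\in\calP_\Lambda:\|Q'-Q\|\le\delta\}$, and let
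\[
w(\hat Q)=(1+\sqrt n\,\|\hat Q-Q\|)^{|\calS|+1}.
\]
At most $K(1+j)^{|\calS|-1}$ points of $\calN$ are within $j/\sqrt n$ of $Q$, so $\sum_{\hat Q\in\calN}1/w(\hat Q)\le K$. Call $\by$ \emph{balanced} if every output letter occurs in it at least $c_0n$ times. With $\hat I$ denoting empirical mutual information, define
\begin{align*}
\rho_0(\bx,\by)&=(n+1)^{|\calX||\calY|+1}\exp\{-n\hat I(\bx;\by)\},\\
\rho_1(\bx,\by)&=n^{-\kappa'}(2+|\varphi(\bx,\by)|)^2\min_{\hat Q\in\calN}w(\hat Q)\exp\{-\imath_{P,\hat Q}(\bx;\by)\},
\end{align*}
except that $\rho_1=\infty$ if $\by$ is not balanced or some $(x_j,y_j)$ lies outside $\calG$.

The type bound and Lemma~\ref{lem:shell} give $\bbP(\rho_0(\bar\bX,\by)\le u)\le Ku$. For $\rho_1$, fix a balanced $\by$, a point $\hat Q\in\calN$, an integer $j$ and a real $v$. If all pairs of $(\bx,\by)$ lie in $\calG$, then $P^n(\bx)=R_{\hat Q}^n(\bx|\by)\exp\{-\imath_{P,\hat Q}(\bx;\by)\}$. Let $\bX'\sim R_{\hat Q}^n(\cdot|\by)$. Then
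\begin{align}
&\bbP\big(\imath_{P,\hat Q}(\bar\bX;\by)\ge v,\ \lfloor\varphi(\bar\bX,\by)\rfloor=j\big)\nonumber\\
&\quad\le Kn^{r(A)/2}\sum_{l\ge0}e^{-v-l}\,\bbP\big(|a(\bX')|\le L,\ \lfloor\varphi(\bX',\by)\rfloor=j,\ \lfloor\imath_{P,\hat Q}(\bX';\by)-v\rfloor=l\big)\label{eq:pw1}\\
&\quad\le Kn^{-\kappa'}e^{-v},\label{eq:pw2}
\end{align}
where \eqref{eq:pw1} uses Lemma~\ref{lem:shell}, and \eqref{eq:pw2} uses Lemma~\ref{lem:anti} for a small perturbation of $F=(A,\varphi(X,Y),J)$ with $T=Y$. If $\rho_1\le u$ and $\lfloor\varphi\rfloor=j$, then some $\hat Q$ satisfies
\[
\exp\{-\imath_{P,\hat Q}(\bar\bX;\by)\}\le\frac{u\,n^{\kappa'}}{w(\hat Q)(1+|j|)^2}.
\]
Summing \eqref{eq:pw2} over $\hat Q$ and $j$ gives $\bbP(\rho_1(\bar\bX,\by)\le u)\le Ku$. Hence $\rho=K_0\min\{\rho_0,\rho_1\}$ is a score for a suitable constant $K_0$.

Now fix a feasible state sequence $\bs$ of type $Q'$, and let $\bY$ be the output.

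\emph{Distant states.} If $\|Q'-Q\|>\delta$, then $I(P,Q')\ge C+c$ by Lemma~\ref{lem:geometry}(c). By \eqref{eq:cheb}, the joint type of $(\bX,\bY)$ is within $n^{-1/4}$ of $P\times W_{Q'}$ with probability at least $1-K/\sqrt n$. Mutual information is uniformly continuous, so on this event $M\rho_0(\bX,\bY)$ is exponentially small. The first expression in the minimum in \eqref{eq:oneshot} is therefore at most $\eps/2+K/\sqrt n$.

\emph{Nearby states.} Let $\|Q'-Q\|\le\delta$. Put $k=n(I(P,Q')-C)$, and choose $\hat Q\in\calN$ within $n^{-1/2}$ of $Q'$. By Lemma~\ref{lem:geometry}(c),
\begin{equation}\label{eq:nearS}
\|Q'-Q\|+\|\hat Q-Q\|\le K\sqrt{(1+k)/n}.
\end{equation}
By Lemma~\ref{lem:geometry}(a), all pairs $(X_j,Y_j)$ lie in $\calG$. By \eqref{eq:cheb}, except with probability $K/n$, the pair $(\bX,\bY)$ lies in $\calT$ and $\bY$ is balanced.

We also have $|\varphi(\bX,\bY)|\le Kk$. This is trivial if $\varphi=0$. Otherwise (S2) holds, so by Lemma~\ref{lem:geometry}(c) at most $Kk$ positions have $s_j\notin\calS_0$. At all other positions $\varphi(X_j,Y_j)=b(s_j)$, and $0\le b(\bs)\le k$.

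Thus the factor $(2+|\varphi|)^2w(\hat Q)$ in $\rho_1$ is bounded by a polynomial in $1+k$, and its logarithm is at most $K\sqrt{1+k}$. Let $\Sigma=\imath_{P,\hat Q}(\bX;\bY)$. For balanced $\bY$ we obtain
\[
M\rho(\bX,\bY)/\theta\le e^{\tau-\Sigma},\qquad\text{where }\tau=t_n-K_1+K\sqrt{1+k}.
\]
The second expression in the minimum in \eqref{eq:oneshot} is therefore at most
\begin{equation}\label{eq:last}
\bbE\min\{1,e^{\tau-\Sigma}\}+K/n.
\end{equation}

Condition on the type $P'$ of $\bX$. Apply Lemma~\ref{lem:clt} with $f=\imath_{P,\hat Q}$ on $\calG$ and $f=f_0$ elsewhere. Then $u\le K\sqrt{(1+k)/n}$, and
\begin{align}
m&=n\bbE_{P,Q'}f+n\sum_{x\in\calX_0}(P'(x)-P(x))\sum_yW_{Q'}(y|x)f(x,y)\nonumber\\
&\ge nC+k-K\sqrt{1+k}.\label{eq:meanS}
\end{align}
Here the first term is at least $nC+k-K$ by \eqref{eq:idS} and \eqref{eq:quad}. In the second, the inner sum is $C+a(x)+O(\sqrt{(1+k)/n})$ by \eqref{eq:nearS}, while $n|\bbE_{P'}a|\le L$ and $\|P'-P\|\le L/\sqrt n$.

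Suppose $V>0$. The expectation in \eqref{eq:last} equals $\bbP(\Sigma\le\tau+\Xi)$, where $\Xi$ is an independent standard exponential variable. By Lemma~\ref{lem:clt}(a) and the Lipschitz continuity of $\Phi$, this is at most $\Phi((\tau-m)/\sigma)+K/\sqrt n$. By \eqref{eq:meanS},
\[
\tau-m-\sigma z\le-K_1-k+K\sqrt{1+k}\le K-K_1.
\]
So for large $K_1$, \eqref{eq:last} is at most
\[
\Phi\big(z-(K_1-K)/\sigma\big)+K/\sqrt n\le\eps-1/\sqrt n.
\]

Suppose $V=0$. Then (S2) holds, so $\sigma^2\le K(1+k)$ by Lemmas~\ref{lem:geometry}(c) and \ref{lem:clt}(b). By \eqref{eq:meanS}, $(m-\tau)/\sqrt{1+k}$ tends to infinity with $K_1$, uniformly in $k$. Splitting at $\Sigma=(m+\tau)/2$, we find that for large $K_1$, \eqref{eq:last} is at most
\[
\frac{4\sigma^2}{(m-\tau)^2}+e^{-(m-\tau)/2}+\frac Kn\le\frac\eps2.
\]

All of these estimates are uniform in $\bs$ and $P'$. Hence the maximum in \eqref{eq:oneshot} is at most $\eps-1/\sqrt n$. The remaining terms are exponentially small, so the error probability is at most $\eps$ for all large $n$.
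\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{CN88a} I.~Csisz\'ar and P.~Narayan, ``Arbitrarily varying channels with constrained inputs and states,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~1, pp.~27--34, 1988.
\bibitem{CN88} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~181--193, 1988.
\bibitem{Strassen} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.
\bibitem{KK17} O.~Kosut and J.~Kliewer, ``Dispersion of the discrete arbitrarily-varying channel with limited shared randomness,'' in \emph{Proc. IEEE ISIT}, 2017, pp.~1242--1246.
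\bibitem{KK18} O.~Kosut and J.~Kliewer, ``Finite blocklength and dispersion bounds for the arbitrarily-varying channel,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1801.03594.
\bibitem{TT} M.~Tomamichel and V.~Y.~F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{Pthesis} Y.~Polyanskiy, ``Channel coding: non-asymptotic fundamental limits,'' Ph.D. dissertation, Princeton University, 2010.
\bibitem{AW} Y.~Altu\u{g} and A.~B. Wagner, ``The third-order term in the normal approximation for singular channels,'' arXiv:1309.5126, 2013.
\bibitem{KV} V.~Kostina and S.~Verd\'u, ``Channels with cost constraints: strong converse and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, pp.~2415--2429, 2015.
\bibitem{Moulin} P.~Moulin, ``The log-volume of optimal constant-composition codes for memoryless channels, within $O(1)$ bits,'' in \emph{Proc. IEEE ISIT}, 2012.
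\bibitem{SMG15} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Refinements of the third-order term in the fixed error asymptotics of constant-composition codes,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{SMG14} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Mismatched decoding: error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{EF} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887, 2026.
\bibitem{Hayashi} M.~Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.
\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, pp.~263--265, 1952.
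\bibitem{CF} L.~H.~Y. Chen and X.~Fang, ``On the error bound in a combinatorial central limit theorem,'' \emph{Bernoulli}, vol.~21, no.~1, pp.~335--359, 2015.
\end{thebibliography}

\end{document}
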